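\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NE}{\mathcal{NE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\PS}{\Upsilon}
\newcommand{\DD}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\Gh}{\widehat{\G}}
\newcommand{\Gb}{\bar{\G}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\qb}{\bar{q}}
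\newcommand{\pih}{\widehat{\pi}}
\newcommand{\pib}{\bar{\pi}}
\newcommand{\thetah}{\widehat{\theta}}
\newcommand{\thetab}{\bar{\theta}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A Short Proof of the Generalization Bound for Learning
Graphical Games from Behavioral Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantees of \citet{HO15} for learning games by
\emph{maximum-likelihood estimation (MLE)} from observed joint actions. We
prove their generalization bound in one paragraph, with a slightly better
constant, by estimating a single frequency for each set of
\emph{pure-strategy Nash equilibria (PSNE)}. A second paragraph, based on
Chow's classical argument, shows that \emph{linear influence games (LIGs)} with
$n\geq2$ players have at most $2^{n^3}$ such sets. This gives the bound for
LIGs with Hoeffding's inequality as the only outside ingredient. It also
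replaces an invalid step: we show that the exponent $n^3$ is asymptotically
exact, so two smaller counts stated in the literature are false. Finally, we
shorten the argument that random LIGs have a small proportion of equilibria.
\end{abstract}

\section{Introduction}

Graphical games \citep{Kearns01} describe strategic interaction in large
populations. In applications one usually sees what the players did, but not
what they gained. \citet{HO15} proposed to learn a game from such data by
fitting a mixture of two uniform distributions, one on the equilibria and one
on the remaining joint actions.

Their central guarantee is a \emph{generalization bound}: for any distribution
of the data, the expected log-likelihood of the MLE is close to the best
available in the model. They state it for an arbitrary class of games (their
Theorem~12) and specialize it to LIGs (their Corollary~15). This bound is our
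main subject. They also bound the proportion of equilibria of a random LIG
(their Theorem~27, which their Section~7.2 refers to as the main theorem). We
prove that result as well.

\subsection{Technical Contributions}

In Section~\ref{SecGen}, we prove the generalization bound at full strength.
The apparent obstacle is that the mixture parameter ranges over a continuum.
The existing proofs concentrate log-likelihoods, and so they need an
interpolation lemma to reduce that continuum to finitely many values. We
concentrate \emph{frequencies of equilibria} instead. The resulting event does
not mention the mixture parameter, and nothing is left to interpolate. We then
count the PSNE sets of LIGs by attaching $n$ small integers to each player. No
neural networks, VC-dimension or hyperplane arrangements are involved.

In Section~\ref{SecTPE}, we treat random LIGs. Our gain there is limited to the
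single-player estimate, which we prove in a few lines for a wider family of
distributions. The first-moment calculation that follows it is the original
one, and we do not claim to simplify it.

The appendix addresses two defects of the original analysis, and the main
proofs do not depend on it. Appendix~\ref{AppShrink} covers samples on which
the likelihood has no maximizer. Appendix~\ref{AppLower} shows that our count
is asymptotically tight in the exponent.

\section{Related Work}

Table~\ref{TabProofs} compares our argument with the two earlier proofs of the
generalization bound that we know of. \citet{Honorio16} extends the bound to
polymatrix games and reuses the interpolation lemma (Lemma~11 of
\citealp{HO15}). \citet{Ghoshal17} study a different question, the exact
recovery of the PSNE set by logistic regression, under assumptions on the data.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
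\hline
\textbf{Reference} & \textbf{Concentrates} & \textbf{Mixture parameter} &
\textbf{Counts sets by}\\
\hline
\citet{HO15} & log-likelihoods & interpolation lemma & VC-dimension\\
\citet{Honorio16} & log-likelihoods & interpolation lemma & VC-dimension\\
This paper & frequencies & no step needed & integer vectors\\
\hline
\end{tabular}
\caption{\textbf{Ingredients of the proofs of the generalization bound.}}
\label{TabProofs}
\end{table}

\subsection{On the Origin of the Ideas}

Hoeffding's inequality with a union bound is the textbook treatment of a finite
class. The identity in our Eq.~\eqref{Key} already appears inside the proof of
Lemma~11 of \citet{HO15}, where it serves only to establish monotonicity. Our
observation is that it gives the theorem directly.

\citet{Chow61} proved that a threshold function is determined by its
correlations with the coordinates and with the constant function (see also
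\citealp{OS11}). Using this to count threshold functions is a well-known
application. We adapt the argument to allow ties, which matter for equilibria,
and use parity to reach the required constant. The symmetry argument in
Lemma~\ref{LemSingle} is folklore for sums with random signs.
Appendix~\ref{AppLower} adapts the \emph{multiplexing} idea of \citet{BV19} to
players who cannot use their own action as an input.

\subsection{On Counting Sets of Equilibria}

Theorem~14 of \citet{HO15} bounds the number of PSNE sets of LIGs by
$2^{n^2(n+1)/2+1}$, and hence by $2^{n^3}$. Lemma~1 of \citet{Honorio16} states
a bound $e^{O(n^2\log n)}$ for dense polymatrix games, a larger class. Both
proofs bound the logarithm of the size of a class by its VC-dimension, up to a
constant factor. In general only the reverse inequality holds, and
Proposition~\ref{PrpLower} refutes both of the smaller counts.

The bound $2^{n^3}$ is correct, and it is all that Corollary~15 of \citet{HO15}
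needs. Their Section~6.2 notes that it also follows from a published bound on
the number of threshold functions. We prove it from scratch.

\section{Background: Games and the Learning Framework} \label{SecBack}

Each of $n$ players chooses an action in $\{-1,+1\}$. We write $\NE(\G)$ for
the set of PSNE of a game $\G$, and $\pi(\G)\equiv|\NE(\G)|/2^n$ for its
\emph{true proportion of equilibria}. In an LIG \citep{Irfan14}, player $i$ has
an affine \emph{influence function}
$f_i(\x_{-i})\equiv\w_i^{\rm T}\x_{-i}-b_i$ of the other players' actions, and
\begin{equation} \label{LIG}
\NE(\G)=\{\x \mid x_if_i(\x_{-i})\geq0\text{ for all }i\}\;.
\end{equation}

Given any class $\HS$ of games, let $d(\HS)$ be the number of distinct sets
$\NE(\G)$ with $\G\in\HS$. The hypothesis space is
$\PS\equiv\{(\G,q)\mid\G\in\HS,\ 0<\pi(\G)<q<1\}$. A hypothesis
$\theta=(\G,q)$ defines the distribution
\begin{equation*}
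p_\theta(\x)\equiv
\begin{cases}
q/|\NE(\G)| & \text{if }\x\in\NE(\G)\;,\\
(1-q)/(2^n-|\NE(\G)|) & \text{otherwise}\;.
\end{cases}
\end{equation*}
The condition $q>\pi(\G)$ says that the first value is the larger one.

The data are $m$ independent draws from an arbitrary distribution $\DD$ on
$\{-1,+1\}^n$. Let $\pih(\G)$ be the fraction of the draws that lie in
$\NE(\G)$, and let $\Lh(\theta)$ be the average of $\log p_\theta$ over the
draws. Let $\pib(\G)$ and $\Lb(\theta)$ be their expectations. Throughout,
$0<\delta<1$.

As in Section~5 of \citet{HO15}, $\thetah=(\Gh,\qh)$ and $\thetab=(\Gb,\qb)$
denote maximizers over $\PS$ of $\Lh$ and $\Lb$, respectively. Note that
$\qh\leq1-\frac1{2m}$. Indeed, the derivative of $\Lh$ in $q$ vanishes at a
maximizer, so $\qh=\pih(\Gh)$, which is then a multiple of $1/m$ smaller
than~$1$.

\section{Generalization Bound and Number of PSNE Sets} \label{SecGen}

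In this section, we first prove the bound for a general class of games and then
specialize it to LIGs. We use the following inequality of \citet{Hoeffding63}:
the frequency of an event in $m$ independent trials differs from its
probability by more than $\epsilon$ with probability at most
$2e^{-2m\epsilon^2}$.

The next statement is Theorem~12 of \citet{HO15}, with $2/\delta$ in place of
$4/\delta$.

\begin{theorem} \label{ThmGen}
Let $B\equiv\log\max(2m,\frac1{1-\qb})+n\log2$. With probability at least
$1-\delta$,
\begin{equation*}
\textstyle
\Lb(\thetah)\geq\Lb(\thetab)
-B\sqrt{\frac2m\left(\log d(\HS)+\log\frac2\delta\right)}\;.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\epsilon\equiv\sqrt{\frac1{2m}\log\frac{2d(\HS)}\delta}$. By Hoeffding's
inequality and a union bound over the $d(\HS)$ PSNE sets, with probability at
least $1-\delta$,
\begin{equation} \label{Event}
|\pih(\G)-\pib(\G)|\leq\epsilon\quad\text{for all }\G\in\HS\;.
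\end{equation}
For $\theta=(\G,q)\in\PS$, the function $\log p_\theta$ takes one value
$\alpha$ on $\NE(\G)$ and one value $\beta$ elsewhere, with
$\log\frac{1-q}{2^n}\leq\beta<\alpha\leq0$. Hence
\begin{equation} \label{Key}
\textstyle
|\Lh(\theta)-\Lb(\theta)|=(\alpha-\beta)\,|\pih(\G)-\pib(\G)|
\leq\epsilon\log\frac{2^n}{1-q}\;.
\end{equation}
The right side is at most $B\epsilon$ at both $\thetah$ and $\thetab$.
Therefore
\begin{equation*}
\Lb(\thetah)\geq\Lh(\thetah)-B\epsilon\geq\Lh(\thetab)-B\epsilon
\geq\Lb(\thetab)-2B\epsilon\;.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
In fact $\alpha-\beta\leq\log\frac q{1-q}+n\log2$. So the same proof allows
$\frac{\qb}{1-\qb}$ in place of $\frac1{1-\qb}$ in $B$, a refinement announced
without proof in Remark~13 of \citet{HO15}.
\end{remark}

Next, we count the PSNE sets of LIGs.

\begin{theorem} \label{ThmCount}
For the class $\HS$ of LIGs with $n\geq2$ players, $d(\HS)\leq2^{n^3}$.
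\end{theorem}

\begin{proof}
For $f(\z)=\w^{\rm T}\z-b$ on $\{-1,+1\}^{n-1}$, define the integer vector
\begin{equation*}
\textstyle
\cv(f)\equiv\sum_\z\sgn(f(\z))\,(\z,-1)\in\mathbb{Z}^n\;,
\qquad\text{where }\sgn(0)\equiv0\;.
\end{equation*}
This vector determines $\sgn f$. Indeed, if $\cv(g)=\cv(f)$ for another affine
function $g$, then the inner product with $(\w,b)$ gives
$\sum_\z\sgn(g(\z))f(\z)=\sum_\z|f(\z)|$. This forces $\sgn g=\sgn f$ wherever
$f\neq0$. By symmetry the same holds wherever $g\neq0$, and thus everywhere.

The entries of $\cv(f)$ lie in $[-2^{n-1},2^{n-1}]$, and all have the parity of
$|\{\z\mid f(\z)\neq0\}|$. So the number of possible functions $\sgn f$ is at
most
\begin{equation*}
(2^{n-1}+1)^n+(2^{n-1})^n\leq\big((3/4)^n+(1/2)^n\big)\,2^{n^2}\leq2^{n^2}\;.
\end{equation*}
By Eq.~\eqref{LIG}, the $n$ functions $\sgn f_1,\dots,\sgn f_n$ determine
$\NE(\G)$.
\end{proof}

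Substituting Theorem~\ref{ThmCount} into Theorem~\ref{ThmGen}, we obtain
Corollary~15 of \citet{HO15}, again with $2/\delta$ in place of
$4/\delta$.\footnote{The corollary also holds for $n=1$. Only PSNE sets that
occur in $\PS$ need enter the union bound, and there are then exactly two.}

\begin{corollary} \label{CorLIG}
For the class of LIGs, with probability at least $1-\delta$,
\begin{equation*}
\textstyle
\Lb(\thetah)\geq\Lb(\thetab)
-\left(\log\max(2m,\frac1{1-\qb})+n\log2\right)
\sqrt{\frac2m\left(n^3\log2+\log\frac2\delta\right)}\;.
\end{equation*}
\end{corollary}

\section{On the True Proportion of Equilibria} \label{SecTPE}

In this section, the game itself is random. We begin with a single player. For
parameters uniform on $\{-1,+1\}^n$, the following estimate is Claim~ii of
Lemma~24 of \citet{HO15}, who derive it from a result on the number of vertices
of the hypercube that a hyperplane can cover. Symmetry alone is enough.

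\begin{lemma} \label{LemSingle}
Suppose that $(\w_i,b_i)$ is almost surely nonzero, and that changing the sign
of any one entry preserves its distribution. Then
$\frac12\leq\P[x_if_i(\x_{-i})\geq0]\leq\frac34$ for every $\x$.
\end{lemma}

\begin{proof}
Condition on the absolute values of the entries. Write
$x_if_i(\x_{-i})=A+R$, where $A$ is the term contributed by the first nonzero
entry. Then $A$ and $R$ are independent and symmetric, and $A\neq0$. Thus
$\P[A+R\geq0]\geq\frac12$ and
$\P[A+R<0]\geq\P[A<0]\,\P[R\leq0]\geq\frac14$.
\end{proof}

For completeness, we pass from one player to $n$ players as in Theorem~27 of
\citet{HO15}.

\begin{theorem}
Suppose that the vectors $(\w_i,b_i)$ are independent, and that
$\P[x_if_i(\x_{-i})\geq0]\leq\kappa$ for all $i$ and $\x$. Then
$\E[\pi(\G)]\leq\kappa^n$, and $\pi(\G)\leq\kappa^n/\delta$ with probability at
least $1-\delta$. If every player satisfies the hypothesis of
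Lemma~\ref{LemSingle}, one may take $\kappa=3/4$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{LIG} and independence, each $\x$ is a PSNE with probability at
most $\kappa^n$. Averaging over $\x$ gives the first claim, and Markov's
inequality gives the second.
\end{proof}

\section{Concluding Remarks}

The likelihood of a game depends on the data only through one frequency.
Consequently, Eq.~\eqref{Key} converts \emph{any} uniform bound on
$|\pih-\pib|$ into a generalization bound. By Proposition~\ref{PrpLower}, a
better count of PSNE sets cannot lower the term $n^3$ in Corollary~\ref{CorLIG}
by a constant factor. VC theory can still be used to seek smaller sample sizes,
as \citet{Honorio16} intended, provided that it is applied to the deviations in
Eq.~\eqref{Event} rather than to $d(\HS)$.

\appendix

\section{Additional Discussion}

Here we treat the shrunken estimator and the tightness of
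Theorem~\ref{ThmCount}.

\subsection{On Shrinking the Mixture Parameter} \label{AppShrink}

If every sample is an equilibrium of some game, the supremum of $\Lh$ may be
approached only as $q\to1$. In that case, Lemma~9 of \citet{HO15} shrinks $\qh$
to $c\equiv1-\frac1{2m}$. The inequality $\Lh(\thetah)\geq\Lh(\thetab)$, used
in their proof and in ours, can then fail slightly. We show that their bound
survives, and that its dependence on $\qb$ can even be dropped.

Let $\PS_m\equiv\{(\G,q)\in\PS\mid q\leq c\}$ and $\eta\equiv(\log2)/m$, so
that $-\log c\leq\eta$. Call $\thetah\in\PS_m$ a \emph{near-maximizer} if
$\Lh(\thetah)\geq\sup_{\PS_m}\Lh-\eta$. Shrinking $q$ to $c$ lowers $\Lh$ by at
most $-\log c$. Hence this definition covers the exact MLE as well as the
shrunken one, whether the shrinking is done before or after choosing the game.

\begin{proposition}
Let $B_0\equiv\log(2m)+n\log2$. With probability at least $1-\delta$, every
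near-maximizer $\thetah=(\Gh,\qh)$ satisfies
\begin{equation*}
\textstyle
\Lb(\thetah)\geq\sup_\PS\Lb
-B_0\sqrt{\frac2m\left(\log d(\HS)+\log\frac4\delta\right)}\;.
\end{equation*}
\end{proposition}

\begin{proof}
First, we show that $\sup_\PS\Lb\leq\sup_{\PS_m}\Lb+\eta$. Let
$\theta=(\G,q)\in\PS$ with $q>c$. If $\pi(\G)<c$, then $(\G,c)\in\PS_m$ and
$p_\theta\leq p_{(\G,c)}/c$ pointwise, so $\Lb(\theta)\leq\Lb(\G,c)+\eta$.
Otherwise $p_\theta\leq2^{-n}/c$ pointwise, so
$\Lb(\theta)\leq-n\log2+\eta$. This suffices, because $-n\log2$ is the limit of
$\Lb(\Gh,q')$ as $q'$ decreases to $\pi(\Gh)$.

Second, suppose that Eq.~\eqref{Event} holds. By Eq.~\eqref{Key},
$|\Lh-\Lb|\leq B_0\epsilon$ on $\PS_m$. Therefore
$\rho\equiv(\sup_\PS\Lb-\Lb(\thetah))/B_0$ satisfies
$\rho\leq2\epsilon+2\eta/B_0$. Also $0\leq\rho\leq1$, since
$\Lb(\thetah)\geq-B_0$ and $\Lb\leq0$. For $m=1$, the claim follows from
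$\rho\leq1$. For $m\geq2$, we have $B_0>2$, and so
\begin{equation*}
\rho^2\leq2\epsilon\rho+\eta\leq\rho^2/2+2\epsilon^2+\eta\;.
\end{equation*}
Thus $\rho^2\leq4\epsilon^2+2\eta=\frac2m\log\frac{4d(\HS)}\delta$.
\end{proof}

\subsection{On the Tightness of the Count} \label{AppLower}

Let $T_k$ be the number of \emph{threshold functions} $\z\mapsto1[g(\z)\geq0]$
on $\{-1,+1\}^k$, where $g$ is affine. \citet{Zuev89} proved that
$\log_2T_k=(1+o(1))k^2$. We build an LIG whose PSNE set records almost $n$
threshold functions at once.

\begin{proposition} \label{PrpLower}
For the class $\HS$ of LIGs, $\log_2d(\HS)=(1-o(1))n^3$ as $n\to\infty$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{ThmCount}. For the lower bound, let $n$ be
large, $r\equiv\lceil\log_2n\rceil$ and $k\equiv n-2r$. Write a joint action as
$(\z,\y,\tv)$, with $\z\in\{-1,+1\}^k$ and $\y,\tv\in\{-1,+1\}^r$. Give the
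last $2r$ players the influence function $0$, so that they always best-respond.

Let $N(\y)\equiv\sum_{l=1}^r2^{l-1}\frac{y_l+1}2$ be the integer that $\y$
encodes in binary. Fix distinct vectors
$\tv^{(1)},\dots,\tv^{(k)}\in\{-1,+1\}^r$, and let $D_j(\tv)$ be the Hamming
distance from $\tv$ to $\tv^{(j)}$. Both $N$ and $D_j$ are affine. Choose any
$k$ threshold functions of $k-1$ variables, and represent them by affine
functions $g_1,\dots,g_k$, scaled so that $|g_j|<1$ on the hypercube. Give
player $j\leq k$ the influence function
\begin{equation*}
\textstyle
f_j\equiv(r+1)\Big(N(\y)-1-\sum_{l\neq j}\frac{z_l+1}2\Big)
+D_j(\tv)+g_j(\z_{-j})\;,
\end{equation*}
which is affine and does not involve $z_j$.

Fix $i\leq k$ and any $\z$ with $z_i=+1$. Take $\tv=\tv^{(i)}$, and take $\y$
so that $N(\y)$ is the number of entries $+1$ in $\z$. This is possible since
$k<2^r$. The large parenthesis now equals $(z_j-1)/2$, and there are three
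cases.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $z_j=-1$, then $f_j<-(r+1)+r+1=0$, so player $j$ best-responds.
\item If $z_j=+1$ and $j\neq i$, then $f_j\geq1+g_j(\z_{-j})>0$, so player $j$
best-responds.
\item If $j=i$, then $f_i=g_i(\z_{-i})$.
\end{itemize}
Hence $(\z,\y,\tv)$ is a PSNE if and only if $g_i(\z_{-i})\geq0$. The PSNE set
therefore determines all $k$ threshold functions, and
$\log_2d(\HS)\geq k\log_2T_{k-1}=(1-o(1))n^3$.
\end{proof}

\end{document}
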